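\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\klin}{\kappa_{\mathrm{lin}}}

\title{On Topological Conditions for Transient Control of\\
Leader-follower Networks under Norm Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order formations on connected undirected graphs in which only
the leaders are controlled. The error of every edge, measured in a given norm
on $\R^d$, must stay below a common exponential performance function. For
every strictly convex or polyhedral norm and any positive gains, we show that
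the prescribed performance law meets these bounds from all admissible initial
states exactly when the initial relative decay rate of the bound is at most a
constant determined by the network and the norm. The law works for all norms in
all dimensions exactly when cycle relations and leader feedback can make the
edge Laplacian diagonally dominant with that rate as margin. This test is a
linear program. The constant equals its one-dimensional value on trees, and on
all graphs when the unit ball is a parallelotope. For every other unit ball,
some network has a positive constant on the line and a negative one in that
norm. For Euclidean bounds in the plane, deciding whether the law works is
coNP-hard.
\end{abstract}

\noindent\textbf{Keywords:} leader-follower network, prescribed performance
control, necessary and sufficient condition, set invariance, computational
complexity.

\section{Introduction}

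A formation of mobile agents often has to respect limits on its relative
positions during the whole transient. Prescribed performance control (PPC)
enforces such limits through a feedback that grows without bound near them
\citep{BR08}. When only a few leaders receive this feedback and the other
agents run a fixed formation protocol, the limits can be guaranteed on some
networks and not on others.

Much of the recent work on networks with prescribed performance designs the
inputs of the followers as well; see, for example, \citet{SCDB26} and
\citet{GPKB26}. The leader-only setting was developed by \citet{CD20,CD21}.
The closest work to ours is \citet{CD23}, whose Theorem~2 states a necessary
and sufficient condition in terms of the cycles and neighbouring edges of paths
between followers. That theorem is formulated for scalar positions, contains
no decay rate, and passes to higher dimensions by a Kronecker product. The
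bounds it covers are therefore boxes. Limits on sensing and communication range
are usually Euclidean balls. For such balls, \citet{USH26} give barrier function
conditions on the leader inputs that suffice to preserve connectivity. We are
not aware of an exact condition on the network for bounds of this kind.

In comparison, we allow any dimension and any norm, and we determine the exact
admissible rate. The norm changes the nature of the problem. On the line, every
obstruction can be traced to two followers that pull in opposite directions.
In the plane, many followers can hold a web of leaders taut although no two of
them do. Our results also correct the scalar statement. If Theorem~2 of
\citet{CD23} is read as a guarantee for all admissible initial states, which is
the reading used in its necessity proof, then its sufficiency part fails even
on trees (Section~\ref{sec:examples}).

Several tools are borrowed. Boundary conditions for invariance, and linear
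programs for invariance of polytopes under linear feedback, are classical; see
\citet{Bla99}. The loads defined below are analogues of the forces supported by
cable frameworks \citep{Con82,BMMS18}. In dimension one our constant reduces to
the curvature of \citet{Oll09} and \citet{LLY11}, in the form given by
\citet{MW19}. Obtaining a linear solution by testing a problem in the space of
\citet{AE56} is a known device in Lipschitz extension theory; see \citet{BB08}.

For first-order agents on a connected undirected graph with one exponential
performance function for all edges, our contributions are:
i) an exact threshold for the PPC law, for arbitrary positive gains and any
strictly convex or polyhedral norm, which is sufficient for every norm
(Theorems~\ref{thm:nec} and~\ref{thm:fixed});
ii) a necessary and sufficient condition, checkable in polynomial time, for the
law to work in all dimensions and norms at once (Theorem~\ref{thm:all});
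iii) a proof that the threshold equals the scalar one on all networks exactly
when the unit ball is a parallelotope (Theorem~\ref{thm:shape}); and
iv) coNP-hardness for Euclidean bounds in the plane (Theorem~\ref{thm:hard}).

\section{Preliminaries and Problem Statement}

\subsection{Graph Theory and Norms}

A \emph{network} is a finite, simple, connected, undirected graph
$\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes and $m$ edges, whose nodes
are divided into $n_f\ge2$ followers and $n_l\ge0$ leaders. Fix an orientation
with incidence matrix $D\in\R^{n\times m}$, and let $D_L$ consist of its leader
rows. The Laplacian is $L=DD^T$ and the edge Laplacian is
$L_{\mathcal E}=D^TD$. We write $\deg(i)$ for the degree of $i$ and $\delta_i$
for a standard basis vector. As in \citet{CD23}, a
\emph{follower-leader-follower (FLF) path} joins two distinct followers and has
only leaders in its interior. We count an edge between followers as such a
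path, and $|\pi|$ is the number of edges of a path $\pi$.

Let $X=(\R^d,\|\cdot\|)$ be a normed space with closed unit ball $\mathcal B$
and dual norm $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$, and $\ell_2^d$ is
Euclidean $d$-space. A norm is \emph{strictly convex} if its unit sphere
contains no segment, and \emph{polyhedral} if $\mathcal B$ is a polytope. Every
$\ell_p$ norm, $1\le p\le\infty$, is of one of these types. Matrices act on the
agent index of $x\in X^n$. We put $\bar x=D^Tx\in X^m$ and
$\ip{\mu}{x}=\sum_i\mu_i\cdot x_i$, and $x_F$ denotes the follower part of $x$.

\subsection{System Description and Control Law}

Let $x_i\in X$ be the position of agent $i$ minus its position in the target
formation, so that the formation is attained when $\bar x=0$. The dynamics are
\begin{equation}\label{eq:sys}
\dot x=-Lx+Bu,
\end{equation}
where $B$ inserts the inputs $u\in X^{n_l}$ in the leader rows. The transient
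constraint is
\begin{equation}\label{eq:funnel}
\|\bar x_e(t)\|<\rho(t),\qquad e\in\mathcal E,\quad t\ge0 .
\end{equation}
The performance function $\rho$ is positive, nonincreasing and $C^1$, and it is
common to all edges. Its relative decay rate is $\alpha=-\dot\rho/\rho$. A
state is \emph{admissible} at time $t$ if it satisfies \eqref{eq:funnel} at
that time. We call $\rho$ \emph{exponential} if
\[
\rho(t)=(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty,\qquad
\rho_0>\rho_\infty>0,\quad l>0 .
\]
In that case $\alpha(t)=l(1-\rho_\infty/\rho(t))$ decreases strictly from
\[
\alpha_0:=l(1-\rho_\infty/\rho_0)>0,
\]
and hence $\rho(t)\ge\rho_0e^{-\alpha_0t}$.

Put $y=x/\rho$ and $\phi(s)=\frac12\big(\ln\frac{1+s}{1-s}\big)^2$. The
function $\phi$ is convex and increasing on $[0,1)$, with $\phi'(0)=0$ and
$\phi,\phi'\to\infty$ as $s\to1$. For gains $g_e>0$, the PPC law is
\begin{equation}\label{eq:law}
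u=-\rho^{-1}D_Lf,\qquad f_e=g_e\,\phi'(\|\bar y_e\|)\,\xi_e ,
\end{equation}
where $\xi_e$ is a subgradient of the norm at $\bar y_e$. Each leader uses only
its own edges. For $d=1$ this is the law of \citet{CD23} with their logarithmic
transformation. We shall use that
\begin{equation}\label{eq:force}
\|f_e\|_*=g_e\phi'(\|\bar y_e\|),\qquad
f_e\cdot\bar y_e=\|f_e\|_*\|\bar y_e\|,
\end{equation}
and that, for any input,
\begin{equation}\label{eq:y}
\dot y=(\alpha I-L)y+\rho^{-1}Bu .
\end{equation}

For the Euclidean norm the closed loop is an ordinary differential equation. In
general it is an upper semicontinuous differential inclusion with nonempty
compact convex values. Absolutely continuous solutions therefore exist locally,
and they can be continued as long as $\max_e\|\bar y_e\|$ stays away from~$1$
\citep{Fil88}.

\subsection{Problem Statement}

We say that \eqref{eq:law} \emph{succeeds} if every maximal solution from every
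admissible initial state is defined, and satisfies \eqref{eq:funnel}, for all
$t\ge0$.

\begin{prob}
Characterize the networks and exponential performance functions for which
\eqref{eq:law} succeeds, both for a given norm and for all norms at once.
\end{prob}

\section{Necessary Conditions on Graph Topology}

We first define the constant that governs the problem and compute it for trees.
We then prove the necessary condition for general graphs. Let
\[
K=\{x\in X^n:\ \|\bar x_e\|\le1\text{ for all }e\in\mathcal E\}.
\]
This is a closed, symmetric, convex neighbourhood of $0$. It is invariant under
common translations of the agents and compact modulo them.

\begin{defn}\label{def:load}
(Load and critical rate.) A \emph{load} is a pair $(x,\mu)$ in which
$\mu\in(\R^d)^n$ is nonzero and vanishes at all leaders, and $x\in K$ maximizes
$\ip{\mu}{\cdot}$ over $K$. The \emph{critical rate} of the network in $X$ is
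\[
\kappa_X=\inf\left\{\frac{\ip{\mu}{Lx}}{\ip{\mu}{x}}:\ (x,\mu)\text{ is a load}\right\}.
\]
\end{defn}

One may picture the edges as cables of unit length, pulled taut by forces
$\mu_i$ applied at the followers. Every load has $\sum_i\mu_i=0$ and
$\ip{\mu}{x}>0$. Loads exist because $n_f\ge2$, and $\kappa_X$ is finite because
$LK$ is bounded. If $\|z\|=\|\xi\|_*=\xi\cdot z=1$, then a scalar load $(x,\mu)$
gives the load $((x_iz)_i,(\mu_i\xi)_i)$ in $X$, with the same ratio. Thus
\begin{equation}\label{eq:mono}
\kappa_X\le\kappa_\R .
\end{equation}

\begin{rem}\label{rem:scalar}
Let $(x,\mu)$ be a scalar load. By Kantorovich duality, an optimal transport
from the positive to the negative part of $\mu$ writes $\mu$ as a positive
combination of vectors $\delta_i-\delta_j$, where $i,j$ are followers and
$x_i-x_j$ equals their graph distance. For $d=1$ it is therefore enough to
consider $\mu=\delta_i-\delta_j$. The infimum for one pair is a linear program.
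Its value is the Ollivier curvature of that pair \citep[Theorem~2.1]{MW19}.
\end{rem}

\begin{lem}\label{lem:tree}
If $\mathcal G$ is a tree, then for every $X$,
\[
\kappa_X=\min_\pi\frac{4-\deg(i)-\deg(j)}{|\pi|},
\]
where $\pi$ ranges over the FLF paths and $i,j$ are the ends of $\pi$.
\end{lem}

\begin{proof}
Given $\pi$, let the scalar $x$ decrease by $1$ on each edge from $i$ to $j$.
Put the other neighbours of $i$ at $x_i+1$ and the other neighbours of $j$ at
$x_j-1$, and keep $x$ constant across all remaining edges. Then
$(x,\delta_i-\delta_j)$ is a load with the displayed ratio, and
\eqref{eq:mono} gives the upper bound.

Conversely, let $(x,\mu)$ be a load in $X$. On a tree, $\mu=Df$ for a unique
$f$, and the edge vectors can be chosen independently in $\mathcal B$. Hence
$f_e\cdot\bar x_e=\|f_e\|_*=:c_e$ and $\ip{\mu}{x}=\sum_ec_e$. At a follower $i$,
\begin{equation}\label{eq:treebound}
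\mu_i\cdot(Lx)_i=\sum_{e,e'\ni i}D_{ie}D_{ie'}\,f_e\cdot\bar x_{e'}
\ge(2-\deg(i))\sum_{e\ni i}c_e .
\end{equation}
At a leader, $(Df)_i=0$, so no incident $c_e$ exceeds the sum of the others.

Represent each edge by a half-open interval of length $c_e$. At each leader,
lay the intervals of its edges end to end around a circle and glue antipodal
points. This gluing preserves length and never joins an interval to itself.
Following it from any point in both directions traces a non-backtracking walk,
which in a finite tree is an FLF path. Let $\lambda_\pi$ be the measure of the
points, in any one edge of $\pi$, that trace $\pi$. Then
$c_e=\sum_{\pi\ni e}\lambda_\pi$. Consequently
$\ip{\mu}{x}=\sum_\pi\lambda_\pi|\pi|$, and \eqref{eq:treebound} gives
$\ip{\mu}{Lx}\ge\sum_\pi\lambda_\pi(4-\deg(i)-\deg(j))$. This proves the lower
bound.
\end{proof}

The inputs \eqref{eq:law} are unbounded near the constraint. A necessity proof
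must therefore exclude that the leaders leave a bad configuration before the
followers can violate the bound. This is the point of part (b) below.

\begin{thm}\label{thm:nec}
Consider any network and suppose that $\alpha(0)>\kappa_X$.
\begin{itemize}
\item[(a)] For every $U>0$ there is an admissible initial state from which
every input with $|u(t)|\le U$ violates \eqref{eq:funnel}.
\item[(b)] If the norm is strictly convex or polyhedral, then for every choice
of gains there is an admissible initial state from which no solution under
\eqref{eq:law} satisfies \eqref{eq:funnel} for all time.
\end{itemize}
\end{thm}

\begin{proof}
Choose a load $(y^*,\mu)$ with $\ip{\mu}{y^*}=1$ and
$\ip{\mu}{Ly^*}<\alpha(0)$. Every point of the compact convex set
$\Phi=\{y\in K:y_F=y^*_F\}$ forms a load with $\mu$. After a small perturbation
we may thus assume that $y^*$ lies in the relative interior of $\Phi$. Choose
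$c,\tau,\eta>0$ such that
\[
\ip{\mu}{(\alpha(t)I-L)y}\ge c\qquad
\text{for }0\le t\le\tau,\quad |y-y^*|\le\eta .
\]
This remains true if $\eta$ is decreased.

The states $y(0)=(1-s)y^*$, $0<s<1$, are admissible. If the assertion fails,
each of them has a trajectory of the relevant kind that stays admissible, so
that $\ip{\mu}{y(t)}<1$ for all $t$. Since $\mu$ vanishes at the leaders,
\eqref{eq:y} shows that $\ip{\mu}{y}$ grows from $1-s$ at rate at least $c$
while $t\le\tau$ and $|y-y^*|\le\eta$. For small $s$ there is therefore a first
time $t_s$ with
\begin{equation}\label{eq:exit}
|y(t_s)-y^*|=\eta,\qquad\text{and}\qquad t_s\le s/c .
\end{equation}
In case (a), $\dot y$ is bounded on $[0,t_s]$ uniformly in $s$, which
contradicts \eqref{eq:exit} as $s\to0$.

For (b), let $W$ be the linear space parallel to the affine hull of $\Phi$, and
let $h\in W$. As $h_F=0$,
\[
\ip{h}{Bu}=-\rho^{-1}\sum_ef_e\cdot\bar h_e .
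\]
We bound this sum on $|y-y^*|\le\eta$, for a small $\eta$ that does not depend
on $h$. If $\|\bar y^*_e\|<1$, then $f_e$ is bounded there by \eqref{eq:force}.
Suppose that $\|\bar y_e^*\|=1$. By the choice of $y^*$, both points
$\bar y^*_e\pm\epsilon\bar h_e$ lie in $\mathcal B$ for small $\epsilon>0$. For
a strictly convex norm this forces $\bar h_e=0$. For a polyhedral norm it
forces $\xi\cdot\bar h_e=0$ for every subgradient $\xi$ at $\bar y^*_e$, and
every subgradient at a sufficiently close point is a subgradient at
$\bar y_e^*$. In both cases $f_e\cdot\bar h_e=0$.

Hence $\ip{h}{\dot y}$ is bounded on $[0,t_s]$ uniformly in $s$, and so is
$\dot y_F$. Let $z\in K$ be a limit point of $y(t_s)$ as $s\to0$. Then
$z_F=y^*_F$, so $z-y^*\in W$. Also $\ip{h}{z-y^*}=0$ for all $h\in W$. Thus
$z=y^*$, contrary to \eqref{eq:exit}.
\end{proof}

\begin{rem}
Theorem~\ref{thm:nec} concerns the law \eqref{eq:law} and inputs with a bound
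independent of the initial state. It makes no claim about other controllers
that may relocate a leader arbitrarily fast. If $\kappa_X<0$, it applies even
to a constant $\rho$.
\end{rem}

\section{Necessary and Sufficient Conditions on Graph Topology}

We now show that the PPC law reaches the critical rate without any tuning of
the gains. We then eliminate the norm from the condition.

\begin{thm}\label{thm:fixed}
Consider any network, any normed space $X$ and any gains $g_e>0$.
\begin{itemize}
\item[(a)] If $\alpha(t)<\kappa_X$ for all $t>0$, then \eqref{eq:law} succeeds.
\item[(b)] For exponential $\rho$, the condition $\alpha_0\le\kappa_X$ is
sufficient for success. If the norm is strictly convex or polyhedral, it is
also necessary.
\item[(c)] Let $\rho$ be exponential with $\alpha_0\le\kappa_X$. Then $u$ is
bounded along each solution. If the norm is Euclidean, in particular if $d=1$,
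then $\bar x\to0$ exponentially. For any norm, the law run with
$\tilde\rho(t)=(\rho_0e^{-\alpha_0t}\rho(t))^{1/2}$ in place of $\rho$ enforces
\eqref{eq:funnel} and makes $\bar x\to0$ exponentially.
\end{itemize}
\end{thm}

\begin{proof}
(a) The function $V(y)=\sum_eg_e\phi(\|\bar y_e\|)$ is convex on the interior
of $K$, and $Df$ is a subgradient of it. Along a solution, $V$ is locally
absolutely continuous. At a time when both $y$ and $V(y)$ are differentiable,
the subgradient inequality applied on both sides of that time gives
$\dot V=\ip{Df}{\dot y}$. By \eqref{eq:force}, $\ip{Df}{y}\ge0$. So, for almost
all $t$ with $\alpha(t)\le a$,
\begin{equation}\label{eq:Vdot}
\dot V\le\Psi(y,f):=\ip{Df}{(aI-L)y}-\rho(0)^{-2}|D_Lf|^2 .
\end{equation}

We claim that for each $a<\kappa_X$ there is $V_a$ such that $\Psi(y,f)<0$
whenever $V(y)\ge V_a$ and $f$ is as in \eqref{eq:law}. Otherwise there are
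$y^k,f^k$ with $V(y^k)\to\infty$ and $\Psi(y^k,f^k)\ge0$. Translate so that
$\sum_iy_i^k=0$. By \eqref{eq:force}, $s_k:=\sum_e\|f^k_e\|_*\to\infty$. Along a
subsequence, $y^k\to y\in K$ and $f^k/s_k\to f$, with $\sum_e\|f_e\|_*=1$. Put
$\mu=Df$.

The first term of $\Psi(y^k,f^k)$ is $O(s_k)$. Hence $|D_Lf^k|^2=O(s_k)$, and
$\mu$ vanishes at the leaders. If $\|\bar y_e\|<1$, then $f_e^k$ is bounded and
$f_e=0$. Passing to the limit in \eqref{eq:force} now gives
$f_e\cdot\bar y_e=\|f_e\|_*$ for every edge. Therefore
$\ip{\mu}{y}=1\ge\ip{\mu}{z}$ for all $z\in K$, and $(y,\mu)$ is a load. The
first term of $\Psi(y^k,f^k)$ is also nonnegative, so
$\ip{\mu}{Ly}\le a<\kappa_X$. This contradiction proves the claim.

Suppose that a maximal solution ends at $t_2<\infty$. Take $0<t_1<t_2$ and
$a=\max_{[t_1,t_2]}\alpha<\kappa_X$. By \eqref{eq:Vdot} and the claim,
$V\le\max\{V(y(t_1)),V_a\}$ on $[t_1,t_2)$. Thus $\max_e\|\bar y_e\|$ stays away
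from $1$ and the solution can be continued, a contradiction.

(b) For exponential $\rho$ we have $\alpha(t)<\alpha_0$ for $t>0$. Apply (a) and
Theorem~\ref{thm:nec}(b).

(c) The claim with $a=\alpha(1)$ bounds $V$ on $[1,\infty)$, and $V$ is bounded
on $[0,1]$ by continuity. Since $\rho\ge\rho_\infty$, the input is bounded. For
the Euclidean norm, the closed loop has the form
$\dot x_i=-\sum_{j\sim i}a_{ij}(t)(x_i-x_j)$. Here $a_{ij}=1$ if $i$ is a
follower, and $a_{ij}=1+g_e\rho^{-2}\phi'(|\bar y_e|)/|\bar y_e|$ if $i$ is a
leader and $e=\{i,j\}$; the quotient extends continuously to $0$. Hence
$1\le a_{ij}\le\bar a$ for some $\bar a$. The transition matrix over a unit
time interval is then stochastic and entrywise at least
$e^{-n\bar a}e^{\mathbb A}$, where $\mathbb A$ is the adjacency matrix. This
lower bound has positive entries, so the range of each coordinate contracts by
a fixed factor per unit time.

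Finally, $\tilde\rho(0)=\rho_0$, $\tilde\rho\le\rho$, and $\tilde\rho\to0$
exponentially. Its relative decay rate is $(\alpha_0+\alpha(t))/2<\kappa_X$ for
$t>0$, so (a) applies to $\tilde\rho$.
\end{proof}

The next lemma describes the critical rate through one Euler step of the
followers, after which the leaders may be placed freely.

\begin{lem}\label{lem:step}
Call $a\in\R$ \emph{attainable} at $x\in K$ if there are $\epsilon>0$ with
$\epsilon a<1$ and $x'\in(1-\epsilon a)K$ with $x'_F=(x-\epsilon Lx)_F$. If $a$
is attainable at every $x\in K$, then $a\le\kappa_X$. Conversely, every
$a<\kappa_X$ is attainable at every $x\in K$.
\end{lem}

\begin{proof}
If $(x,\mu)$ is a load and $a$ is attainable at $x$, then
$\ip{\mu}{x-\epsilon Lx}=\ip{\mu}{x'}\le(1-\epsilon a)\ip{\mu}{x}$. This proves
the first statement.

Let $a<\kappa_X$, $x\in K$, $w=(ax-Lx)_F$ and $K_F=\{z_F:z\in K\}$. Suppose
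that the ray $\{x_F+\tau w:\tau>0\}$ misses the interior of $K_F$. By
separation there is $\mu\ne0$, supported on the followers, with
$\ip{\mu}{x+\tau(ax-Lx)}\ge\sup_K\ip{\mu}{\cdot}$ for all $\tau>0$. Then
$(x,\mu)$ is a load with ratio at most $a$, which is impossible. So the ray
meets $K_F$, and by convexity $x_F+\tau w\in K_F$ for all small $\tau>0$. Divide
by $1+\tau a>0$ and put $\epsilon=\tau/(1+\tau a)$. Since
$1/(1+\tau a)=1-\epsilon a$, we obtain
$(x-\epsilon Lx)_F\in(1-\epsilon a)K_F$.
\end{proof}

\begin{defn}\label{def:lin}
(Dominance margin.) The \emph{dominance margin} $\klin$ of a network is the
supremum of the numbers $a$ for which there are $Q\in\R^{n_l\times m}$ and
$Z\in\R^{m\times m}$ with
\begin{equation}\label{eq:LP}
ZD^T=0,\qquad M=L_{\mathcal E}+D_L^TQ+Z,\qquad
M_{ee}-\sum_{e'\ne e}|M_{ee'}|\ge a\quad(e\in\mathcal E).
\end{equation}
\end{defn}

The rows of $Z$ are linear combinations of oriented cycles. The columns of
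$D_L^TQ$ are linear combinations of the oriented edge stars of the leaders.
Thus $\klin$ depends only on the graph and the leader set. It is the value of a
linear program with $O(m^2)$ variables and constraints.

\begin{thm}\label{thm:all}
For every network, $\klin=\min_X\kappa_X$, where $X$ ranges over all
finite-dimensional normed spaces. The minimum is attained by a polyhedral norm
in dimension $n-1$. For exponential $\rho$, the following are equivalent:
\begin{itemize}
\item[(i)] the law \eqref{eq:law} succeeds in every dimension, for every norm
and all positive gains;
\item[(ii)] $\alpha_0\le\klin$;
\item[(iii)] for $d=1$, some linear feedback $u=-Q\bar x$, not necessarily
distributed, enforces \eqref{eq:funnel} from every admissible initial state.
\end{itemize}
\end{thm}

\begin{proof}
Suppose that \eqref{eq:LP} holds, and let $X$ be arbitrary. For small
$\epsilon>0$, every row of $I-\epsilon M$ has absolute sum at most
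$1-\epsilon a$. For $x\in K$ put $x'=x-\epsilon(Lx+BQ\bar x)$. Since
$Z\bar x=0$, we have $\bar x'=(I-\epsilon M)\bar x$, and hence
$x'\in(1-\epsilon a)K$. Lemma~\ref{lem:step} gives $a\le\kappa_X$. Thus
$\klin\le\kappa_X$. In particular, the linear program is bounded and its value
is attained.

For the reverse inequality, take
\[
X=\Big\{z\in\R^n:\sum_iz_i=0\Big\},\qquad
\|z\|=\min\Big\{\sum_e|c_e|:\ Dc=z\Big\}.
\]
This norm is polyhedral. Place agent $i$ at $x_i=\delta_i-\mathbf 1/n$. Then
$\bar x_e$ is column $e$ of $D$, so $x\in K$ and the vectors $\bar x_e$ span
$X$. Let $a<\kappa_X$, and take $\epsilon,x'$ from Lemma~\ref{lem:step}. By the
spanning property, $x'=x-\epsilon(Lx+BQ\bar x)$ for some $Q$. By the definition
of the norm, $\bar x'=C\bar x$ for a matrix $C$ whose rows have absolute sum at
most $1-\epsilon a$. Put
\[
M=(I-C)/\epsilon,\qquad Z=M-L_{\mathcal E}-D_L^TQ .
\]
The two expressions for $\bar x'$ give $Z\bar x=0$. For our choice of $x$, this
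is the identity $ZD^T=0$. The bound on the rows of $C$ gives the inequalities
in \eqref{eq:LP}. Hence $a\le\klin$, and so $\kappa_X=\klin$.

The equivalence of (i) and (ii) now follows from Theorem~\ref{thm:fixed}(b).
Assume (ii) and take an optimal $Q$ in \eqref{eq:LP}. Under $u=-Q\bar x$ we have
$\dot{\bar x}=-M\bar x$. The rows of $e^{-Mt}=\lim_k(I-tM/k)^k$ have absolute
sum at most $e^{-\klin t}\le\rho(t)/\rho_0$, which gives (iii).

Finally, assume (iii) and use the same $Q$ in an arbitrary $X$. If $x(0)$ is
admissible and $\|\xi\|_*\le1$, then $(\xi\cdot x_i(t))_i$ is a scalar solution
with an admissible initial state. Maximizing over $\xi$ gives
\eqref{eq:funnel} in $X$. The inputs are then bounded independently of the
initial state, so Theorem~\ref{thm:nec}(a) yields $\alpha_0\le\kappa_X$. As $X$
was arbitrary, (ii) holds.
\end{proof}

\begin{rem}
A network therefore admits an exponential performance function that works in
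all norms if and only if $\klin>0$. For a tree, Lemma~\ref{lem:tree} turns this
into $\deg(i)+\deg(j)\le3$ for the ends of every FLF path. \citet{CD23}
substitute selected cycle relations into the rows of $L_{\mathcal E}$ and
cancel the inputs along FLF paths. Program \eqref{eq:LP} optimizes over all
cycle relations and all linear leader actions simultaneously. Although the
certificate $Q$ may use distant edges, the law that it certifies in (i) is
distributed and does not need to know $Q$.
\end{rem}

\section{Dependence of the Conditions on the Norm}

So far we know that $\klin\le\kappa_X\le\kappa_\R$, that the outer terms are
computable in polynomial time, and that all three agree on trees. We now show
that the middle term can differ from $\kappa_\R$ in sign and can be hard to
compute. Both facts come from one construction.

\begin{defn}
(Cable graph and comparison network.) Let $T$ be a finite set of at least two
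\emph{terminals}. A \emph{cable graph} $H$ on $T$ is a connected graph that
contains $T$ among its nodes and has a positive integer length on each edge. A
\emph{placement} maps its nodes to $X$ so that the distance between the ends of
each edge is at most its length. Let $P_X(H)\subseteq X^T$ be the set of
restrictions of placements to $T$.

For cable graphs $H,S$ on $T$, the network $\mathcal N(H,S)$ is built as
follows. Take two copies of $H$ and one of $S$, subdivide them into edges of
unit length, and make all their nodes leaders. For each $i\in T$, add a
follower adjacent to the three copies of $i$.
\end{defn}

The set $P_X(H)$ is a closed convex neighbourhood of $0$. It is invariant under
common translations, compact modulo them, and unchanged by the subdivision.

\begin{lem}\label{lem:compare}
Let $\mathcal N(H,S)$ have $n$ nodes.
\begin{itemize}
\item[(a)] If $P_X(H)\subseteq P_X(S)$, then $\kappa_X\ge1/n$.
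\item[(b)] If $P_X(H)\not\subseteq P_X(S)+2\mathcal B^T$, then $\kappa_X<0$.
Here $\mathcal B^T$ is the product of copies of $\mathcal B$ indexed by $T$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $x\in K$. Let $p',p''\in P_X(H)$ and $q\in P_X(S)$ be the positions of
the terminals in the three copies, and put $p=(p'+p'')/2$. Each follower has
degree three, so
\[
w:=(x-\tfrac13Lx)_F=\tfrac23p+\tfrac13q\in P_X(S).
\]
Both $p_i$ and $q_i$ are within distance $1$ of follower $i$, and hence
$\|w_i-p_i\|\le2/3$. Put the followers at $w$, place $S$ with its terminals at
$w$, and give both copies of $H$ the average of their old placements. Contract
each of the three copies about one of its nodes by the factor $1-\theta$, where
$\theta=1/(3n)$. No leader moves by more than $(n-1)\theta$. Since
$2/3+(n-1)\theta=1-\theta$, every edge now has length at most $1-\theta$. Apply
Lemma~\ref{lem:step} with $\epsilon=1/3$ and $a=1/n$.

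(b) Since $P_X(H)$ is convex and contains $0$, it contains a boundary point
$p=q+2b$ of the closed convex set $P_X(S)+2\mathcal B^T$, where $q\in P_X(S)$
and $b\in\mathcal B^T$. Let $\mu\ne0$ be an outer normal to that set at $p$.
Then $q$ maximizes $\ip{\mu}{\cdot}$ over $P_X(S)$, and
$\mu_i\cdot b_i=\|\mu_i\|_*$. Place $S$ with its terminals at $q$, both copies
of $H$ with their terminals at $p$, and the followers at $q+b$. This defines
$x\in K$. Every $z\in K$ has $z_F\in P_X(S)+\mathcal B^T$, so $(x,\mu)$ is a
load when $\mu$ is applied at the followers. At follower $i$ we have
$(Lx)_i=b_i-2b_i=-b_i$. Thus $\ip{\mu}{Lx}=-\sum_i\|\mu_i\|_*<0$.
\end{proof}

We use two classical facts. First, a convex body that is not a parallelotope
has a family of at most four translates that meet pairwise but have no common
point \citep{SzN54,Han56}. Second, a set of diameter $\sigma$ in $\ell_2^d$ has
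circumradius at most $j_d\sigma$, where $j_d=\sqrt{d/(2d+2)}$, with equality for
the regular $d$-simplex \citep{Jung01}.

\begin{thm}\label{thm:shape}
\begin{itemize}
\item[(a)] If the unit ball of $X$ is a parallelotope, then $\kappa_X=\kappa_\R$
for every network.
\item[(b)] Otherwise, some network with at most four followers, each of degree
three, has $\kappa_X<0<\kappa_\R$.
\item[(c)] For every $d\ge1$, some network has
$\kappa_{\ell_2^{d+1}}<0<\kappa_{\ell_2^d}$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Linear isometries preserve $\kappa_X$, so we may take the maximum norm.
Then $K$ is a product of $d$ scalar constraint sets. In any load, each
coordinate in which $\mu$ is nonzero is a scalar load. Summing over the
coordinates gives $\kappa_X\ge\kappa_\R$, and \eqref{eq:mono} gives equality.

For the other parts, let $H$ be the complete graph on $T$ with all lengths
$\sigma$, and let $S$ be the star with leaf set $T$ and all lengths $R$. Then
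$P_X(H)$ consists of the configurations of diameter at most $\sigma$. The sets
$P_X(S)$ and $P_X(S)+2\mathcal B^T$ consist of those of circumradius at most $R$
and $R+2$, respectively.

(b) The first fact provides at most four points of $X$ with diameter at most
$2$ and circumradius $r>1$. Index them by $T$, choose an integer $R$ with
$rR>R+2$, and let $\sigma=2R$. These points, scaled by $R$, show that
Lemma~\ref{lem:compare}(b) applies in $X$. On the line the circumradius is half
the diameter, so Lemma~\ref{lem:compare}(a) applies there.

(c) Take $|T|=d+2$. Since $j_d<j_{d+1}$, there are positive integers with
$j_d\sigma\le R<j_{d+1}\sigma-2$. Apply Lemma~\ref{lem:compare}(a) in $\ell_2^d$
and Lemma~\ref{lem:compare}(b) in $\ell_2^{d+1}$.
\end{proof}

\begin{thm}\label{thm:hard}
From any graph $\Gamma$ with at least one edge one can construct, in polynomial
time, a network with $n$ nodes whose followers have degree three, such that
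\[
\kappa_{\ell_2^2}<0\ \text{ if $\Gamma$ is $3$-colourable},\qquad
\kappa_{\ell_2^2}\ge1/n\ \text{ otherwise}.
\]
Consequently, given a network and an exponential performance function with
rational parameters, it is coNP-hard to decide whether \eqref{eq:law} succeeds
in the Euclidean plane.
\end{thm}

\begin{proof}
The consequence follows from Theorem~\ref{thm:fixed}(b) with $\rho_0=2$,
$\rho_\infty=1$ and $l=2/n$, since $3$-colourability is NP-complete
\citep{GJS76}. For the construction, identify $X=\ell_2^2$ with $\mathbb C$.

\emph{Step 1: the network.} Let $\Gamma$ have $k$ edges. Start with a path on
$2k-1$ nodes, called the spine. To spine node $2j-1$ attach a new node, called
a fork. Give this fork two leaves, labelled by the two ends of the $j$th edge
of $\Gamma$. Add unlabelled leaves until every spine node has degree three. The
result is a tree $\mathcal T$ with $N=3k-1$ inner nodes, all of degree three,
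and $N+2$ leaves. Let $T$ be the set of leaves, and let $e(i)$ be the edge at
leaf $i$. For a large absolute integer constant $C$, fixed in Step~4, put
\[
\sigma=CN^3,\qquad r=\sigma/\sqrt3,\qquad R=\lfloor r\rfloor-2,\qquad
\Lambda=100N\sigma .
\]
Note that $2<r-R<3$.

Let $S$ be $\mathcal T$ with length $2R$ on the inner edges and $R+\Lambda$ on
the leaf edges. The nodes of $H$ are the terminals and one \emph{port} for each
edge of $\mathcal T$. Its edges are of three kinds:
\begin{itemize}
\item the three ports at each inner node are joined pairwise, with length
$\sigma$;
\item terminal $i$ is joined to port $e(i)$, with length $\Lambda$;
\item terminals with the same label are joined pairwise, with length $N\sigma$.
\end{itemize}
The edges of the first kind keep any two ports within distance $N\sigma$. The
network $\mathcal N(H,S)$ has size polynomial in $k$.

\emph{Step 2: an identity.} Let $\mu\in\mathbb C^T$ have sum zero. For an inner
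node $z$ of $\mathcal T$ and an edge $e\ni z$, let $f_{z,e}$ be the sum of the
$\mu_i$ over the leaves reached from $z$ through $e$. We call these vectors
forces. The three forces at $z$ sum to zero, the two forces on an inner edge
are opposite, and the force on $e(i)$ is $\mu_i$. Put
$s_z=\sum_{e\ni z}|f_{z,e}|$. The edge vectors of a tree are independent, so
\[
h(\mu):=\max_{q\in P_X(S)}\ip{\mu}{q}=R\sum_zs_z+\Lambda\sum_i|\mu_i| .
\]
For a placement of $H$ with terminals $p_i$ and ports $p_e$, define
\[
v_i=p_i-p_{e(i)},\qquad
\Delta_i=\Lambda|\mu_i|-\mu_i\cdot v_i,\qquad
\Delta_z=rs_z-\sum_{e\ni z}f_{z,e}\cdot p_e .
\]
The ports of inner edges cancel in $\sum_z\Delta_z$, and we obtain
\begin{equation}\label{eq:gap}
\sum_i\mu_i\cdot p_i-h(\mu)=(r-R)\sum_zs_z-\sum_z\Delta_z-\sum_i\Delta_i .
\end{equation}

Clearly $\Delta_i\ge0$. At a node $z$ with $s_z>0$, call the forces
$f_1,f_2,f_3$, their lengths $c_1,c_2,c_3$, and the port positions
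$o_1,o_2,o_3$. Let $o=\sum_jc_jo_j/s_z$. By the Cauchy--Schwarz inequality,
\begin{align*}
\sum_jf_j\cdot o_j&=\sum_jf_j\cdot(o_j-o)
\le\Big(s_z\sum_jc_j|o_j-o|^2\Big)^{1/2}
=\Big(\sum_{j<j'}c_jc_{j'}|o_j-o_{j'}|^2\Big)^{1/2}\\
&\le r\Big(3\sum_{j<j'}c_jc_{j'}\Big)^{1/2}
=r\Big(s_z^2-\frac12\sum_{j<j'}(c_j-c_{j'})^2\Big)^{1/2}.
\end{align*}
Using $\sqrt{1-t}\le1-t/2$, we get
\begin{equation}\label{eq:stab}
\Delta_z\ge0,\qquad r\sum_{j<j'}(c_j-c_{j'})^2\le4s_z\Delta_z .
\end{equation}
Both inequalities are trivial if $s_z=0$.

\emph{Step 3: a colouring gives a negative rate.} Suppose that $\Gamma$ is
properly coloured by the cube roots of unity. Give each labelled leaf edge of
$\mathcal T$ the colour of its label, and give the remaining edge of each fork
the third colour. Now pass along the odd spine nodes from left to right. At
each one, assign the two unused colours to its left and right edges so that the
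left edge differs from the right edge of the previous odd node. One of the two
orders achieves this. Give the leaf edge of each even spine node the remaining
colour. The three edges at every inner node now have distinct colours.

Let $f_{z,e}$ be minus the colour of $e$ if $z$ is an odd spine node, and the
colour of $e$ otherwise. These vectors sum to zero at each inner node and are
opposite on inner edges. They are therefore the forces of the zero-sum vector
$\mu$ given by their values on the leaf edges. For a labelled leaf, $\mu_i$ is
the colour of its label.

Choose points $w_z$ with $w_{z'}-w_z=2rf_{z,e}$ for each inner edge
$e=\{z,z'\}$. Put $p_e=w_z+rf_{z,e}$, which does not depend on the choice of the
inner end $z$ of $e$, and put $p_i=p_{e(i)}+\Lambda\mu_i$. The ports at each
inner node form an equilateral triangle of side $\sigma$. Terminals with the
same label have equal $\mu_i$, so they are within distance $N\sigma$. Hence this
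is a placement of $H$, and all $\Delta_z$ and $\Delta_i$ vanish. By
\eqref{eq:gap},
\[
\sum_i\mu_i\cdot p_i-h(\mu)=3N(r-R)>6N\ge2(N+2)=2\sum_i|\mu_i| .
\]
Thus $(p_i)_{i\in T}\notin P_X(S)+2\mathcal B^T$, and
Lemma~\ref{lem:compare}(b) gives $\kappa_X<0$.

\emph{Step 4: a failure of inclusion gives a colouring.} Suppose that
$P_X(H)\not\subseteq P_X(S)$. By separation, there are a placement of $H$ and a
zero-sum $\mu$ for which \eqref{eq:gap} is positive. Scale $\mu$ so that the
longest force has length $1$. Then $s_z\le3$, and every $\Delta_z$ and
$\Delta_i$ is at most $9N$. By \eqref{eq:stab}, the lengths of two forces at
the same node differ by at most
\[
\sqrt{108N/r}\le\epsilon:=\frac{14}{N\sqrt C}.
\]
For $C\ge784$, all forces thus have length at least $1-N\epsilon\ge1/2$. By the
law of cosines, the angle between two forces at one node is
$2\pi/3+O(\epsilon)$, with an absolute implied constant. Rotate the plane so
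that one force is a positive real number. Moving through the tree, we find that
the argument of every force is within $O(N\epsilon)=O(C^{-1/2})$ of a multiple
of $\pi/3$. We can therefore fix $C\ge784$, independently of $\Gamma$, so that
two properties hold. Each $\hat\mu_i=\mu_i/|\mu_i|$ is within distance $1/10$ of
a sixth root of unity $\zeta_i$, and the two leaves $i,j$ of any fork satisfy
$\zeta_i/\zeta_j=e^{\pm2\pi\mathrm i/3}$.

Since $|v_i|\le\Lambda$,
\[
|v_i/\Lambda-\hat\mu_i|^2\le2-\frac{2\,\hat\mu_i\cdot v_i}{\Lambda}
=\frac{2\Delta_i}{\Lambda|\mu_i|}\le\frac{36N}{\Lambda}\le\frac1{100}.
\]
If $i$ and $j$ have the same label, then $|v_i-v_j|\le2N\sigma=\Lambda/50$.
Hence $|\zeta_i-\zeta_j|\le4/10+1/50<1$, and so $\zeta_i=\zeta_j$. Colour each
non-isolated node of $\Gamma$ by the cube root of unity $\zeta_i^2$, where $i$
is any leaf with that label. The relation at the forks shows that this
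colouring is proper.

Consequently, if $\Gamma$ is not $3$-colourable, then $P_X(H)\subseteq P_X(S)$,
and Lemma~\ref{lem:compare}(a) gives $\kappa_X\ge1/n$.
\end{proof}

\begin{rem}
Unless $\mathrm P=\mathrm{NP}$, no test that runs in polynomial time is both
necessary and sufficient for Euclidean bounds in the plane. The condition
$\alpha_0\le\klin$ is a tractable sufficient test there. By
Theorem~\ref{thm:all}, it is the least conservative sufficient test that does
not depend on the dimension or the norm.
\end{rem}

\section{Examples}\label{sec:examples}

The first two examples compare our conditions with those of \citet{CD23}. The
third exhibits the effect of the norm on a small network.

\medskip\noindent\textbf{A platoon.}
Consider the path on nine nodes with leaders $3,4,7,9$, which satisfies the
conditions of \citet{CD23} and is simulated there. Lemma~\ref{lem:tree} gives
$\kappa_X=0$, attained for instance on the edge $\{5,6\}$. For every exponential
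performance function and all gains, the scalar law therefore fails from some
admissible initial state. This is consistent with a successful simulation from
a particular state.

\medskip\noindent\textbf{A star with end leaders.}
Take a star whose centre and one leaf are followers and whose other $k\ge3$
leaves are leaders. The test of \citet{CD23} discards the end leaders and
accepts the single edge that remains. However, Lemma~\ref{lem:tree} gives
$\kappa_X=2-k<0$. By Theorem~\ref{thm:nec}, the scalar law does not succeed even
for a constant bound. The degrees must be counted in the whole graph.

\medskip\noindent\textbf{Squares and discs.}
Join three followers to one central leader. Add $k$ hexagons of leaders, choose
three alternate nodes in each, and join follower $i$ to the $i$th chosen node
of every hexagon.

On the line, Remark~\ref{rem:scalar} reduces the computation to two followers
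with $x_i-x_j=2$. The central leader contributes $2$ to $(Lx)_i-(Lx)_j$. Each
hexagon contributes a nonnegative amount, because its chosen nodes are at graph
distance two. That amount is zero when the chosen nodes lie at their followers
and the other hexagon nodes lie at the midpoints. Hence $\kappa_\R=1$.

In the Euclidean plane, put the central leader at $0$, and let $x_i=\mu_i$ be
the cube roots of unity at the three followers. Put the chosen nodes at
$(2/\sqrt3)x_i$ and the other hexagon nodes at the midpoints between them. This
is a load, and it gives
\[
\kappa_{\ell_2^2}\le1-k\,(2/\sqrt3-1).
\]
For $k=7$ the network has $46$ agents and the right-hand side is negative. With
square bounds, the PPC law succeeds for every exponential performance function
with $\alpha_0\le1$. With discs, it does not succeed even for a constant bound.
Moreover, $\klin<0$, so by Theorem~\ref{thm:all} no feedback $u=-Q\bar x$
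enforces an exponential bound from all admissible states, even on the line.

\section{Conclusions}

For first-order leader-follower networks with a common exponential performance
function, we have determined when the PPC law succeeds in any strictly convex
or polyhedral norm. Success in all norms is decided by a diagonal dominance
condition on the edge Laplacian. The scalar threshold carries over to trees and
to parallelotopes, whereas the decision problem for discs in the plane is
coNP-hard. We have not settled necessity for the PPC law under other norms, or
the complexity for Euclidean bounds in a fixed dimension $d\ge3$.

\end{document}
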